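# Global Observability of Sensorless Wound-Rotor Synchronous Machines without Field Current Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the position and field current of a wound-rotor synchronous machine are determined by its stator currents. The magnetic circuit is linear, the parameters and the stator and field voltages are known, the active flux is positive, and the load is unknown and arbitrary. One electrical turn is shown to suffice if the observability vector of Koteich et al. stays in an explicit speed-dependent half-plane. For each smooth rotor motion with nonvanishing speed, a necessary and sufficient condition is then given for uniqueness under all inputs, except at one parameter value where one turn always suffices. It follows that two turns always suffice if and only if $|L_d-L_q|\ge M_f^2/L_f$. At constant nonzero speed, an ambiguity can last two turns if and only if $0<L_d-L_q<M_f^2/L_f$ and the speed exceeds an explicit critical value.

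## I. Introduction

The wound-rotor synchronous machine (WRSM) is attractive for electric transport because it needs no magnets and its excitation is adjustable.

When the field winding is fed without brushes, its current is difficult to measure. Estimators have been developed for this current [1], and separately for the rotor position of brushless machines [2]. Whether both sensors can be removed together is a question of observability.

Local observability of drives is usually studied with the rank criterion [3], as in [4]. Koteich, Maloum, Duc and Sandou applied it to the WRSM [5], [6] and expressed the result through an *observability vector*. This vector comes from the derivatives of the stator currents only, although the field current remains a measured output. It is natural to ask what the vector says when that output is removed.

Global observability has been studied for induction machines [7] and for non-salient permanent-magnet machines with unknown resistance [8]. For interior-magnet machines, the number of indistinguishable speed-position pairs is bounded in [9], and a global observer is given in [10]. A magnet has constant flux, whereas the field current considered here is an unknown function of time.

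In power systems, the load angle and field flux have been recovered from terminal phasors [11], [12]. The stator equations of those models are algebraic, so the unknown initial stator flux, which is the main difficulty here, does not arise. We know of no global analysis of the full electrical WRSM model without field current measurement.

Such an analysis is given here, for linear magnetics, known parameters and voltages, positive active flux and an arbitrary unknown load. Let $\Psi_{\mathcal O}$ be the observability vector, $\omega$ the electrical speed and $\tau$ the field time constant.

The first main result is that one turn with $\Psi_{\mathcal Od}+\tau\omega\Psi_{\mathcal Oq}\ge0$ determines the state globally (Theorem 1). The second applies when $L_d-L_q\ne M_f^2/L_f$. It identifies exactly the smooth motions with $\omega\ne0$ that some input makes ambiguous (Theorem 2). Sharp saliency and speed thresholds follow. In particular, at constant nonzero speed, lasting ambiguities occur only *above* a critical speed.

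Section II fixes the observability notions and Section III the model. Section IV derives the conditions, each statement being placed after its proof. Section V gives closed-form examples.

## II. Observability Theory

### A. Problem statement

The stator voltages, field voltage and stator currents are known on a time interval $\mathcal T$ of positive length. The rotor position, speed and field current are to be found on $\mathcal T$, with no initial estimate.

The load torque is an unknown function of time. The mechanical equation therefore places no restriction on the motion. The uniqueness results below remain valid if a mechanical model is added, but the counterexamples use this freedom.

### B. Definitions

*a) Twin.* A twin of a trajectory is a different trajectory with the same known signals on $\mathcal T$, positions being compared modulo $2\pi$. A trajectory without a twin is *globally observable*. This is the approach through indistinguishable trajectories used in [7], [8].

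*b) Synchronous twin.* A twin is synchronous if the two rotor positions are never opposite.

*c) Sweep and turn.* The rotor *sweeps* an angle $\Theta$ if the range of its electrical position $\theta$ contains a closed interval of length $\Theta$. When $\omega=\dot\theta$ never vanishes, a *turn* (respectively a *half-turn*) is a time interval over which $\theta$ changes by $2\pi$ (respectively $\pi$).

## III. Synchronous Machine Model

### A. Machine description

The model is that of [5]. The stator has resistance $R_s$ and inductances $L_d,L_q$. The field winding has resistance $R_f>0$, inductance $L_f>0$ and mutual inductance $M_f>0$.

The stator voltage $v$ and current $i$ are complex numbers in the stationary frame. Write

$$z=e^{j\theta},\qquad i=(i_d+ji_q)z,\qquad \langle p,q\rangle=\operatorname{Re}(p\bar q).$$

With field voltage $v_f$ and field current $i_f$, the equations are

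$$\frac{d}{dt}\big[(L_di_d+M_fi_f+jL_qi_q)z\big]=v-R_si,\qquad \frac{d}{dt}(M_fi_d+L_fi_f)=v_f-R_fi_f. \tag{1}$$

### B. Active flux model

Define

$$L_\delta=L_d-L_q,\quad \mu=\frac{M_f^2}{L_f},\quad L_\Delta=L_\delta-\mu,\quad \tau=\frac{L_f}{R_f},\quad u=\frac{M_f}{R_f}v_f .$$

The observability vector of [5] has components

$$\Psi_{\mathcal Od}=a:=L_\delta i_d+M_fi_f,\qquad \Psi_{\mathcal Oq}=L_\Delta i_q. \tag{2}$$

Here $a$ is the active flux [13], and the torque is a positive multiple of $ai_q$. Equations (1) become

$$\frac{d}{dt}(L_qi+az)=v-R_si, \tag{3}$$

$$\tau\frac{d}{dt}(a-L_\Delta i_d)+a-L_\delta i_d=u. \tag{4}$$

The quantity $E=a-L_\Delta i_d$ is the field flux linkage multiplied by $M_f/L_f$.

Throughout, a *trajectory* is a $C^1$ solution $(i,i_f,\theta)$ of (1) with $a>0$. Positivity is required of twins as well. It is the usual hypothesis of active flux estimation [10]. No bound is imposed on currents or voltages unless stated, and "smooth" means $C^\infty$.

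## IV. Observability from the Stator Currents

### A. Offset equation

Consider two different trajectories with the same $v$ and $i$, the second marked by tildes. Their field voltages may differ for the moment. As is standard in flux estimation, (3) shows that the fluxes differ by a constant:

$$\tilde a\tilde z=az+c,\qquad c=\rho e^{j\gamma}. \tag{5}$$

Here $\rho>0$, since $c=0$ would give $\tilde a=a$, $\tilde z=z$ and $\tilde i_f=i_f$. Conversely, every $c\neq0$ for which $az+c$ never vanishes defines such a second trajectory. Put

$$b=\frac{\tilde a-a}{\rho},\qquad k=\frac{\tilde i_d-i_d}{\rho}=\frac{\langle i,\tilde z-z\rangle}{\rho},\qquad y=1-b+L_\Delta k.$$

Subtracting the two field equations gives

$$\frac{\tilde u-u}{\rho}=\tau(\dot b-L_\Delta\dot k)+b-L_\delta k. \tag{6}$$

The second trajectory is a twin exactly when (6) vanishes identically.

Projecting (5) on $z$, and applying the triangle inequality to it, gives

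$$\cos(\theta-\gamma)\le b\le1. \tag{7}$$

Call an instant a *node* if $z=\pm e^{j\gamma}$. Away from the nodes, $\tilde z\ne\pm z$ and both inequalities in (7) are strict. At the nodes, (5) gives the values in Table I.

**Table I. Values at the nodes**

| Node | $\tilde z$ | $b$ | $k$ | $y$ |
|---|---|---|---|---|
| $z=e^{j\gamma}$ | $z$ | $1$ | $0$ | $0$ |
| $z=-e^{j\gamma}$, $a>\rho$ | $z$ | $-1$ | $0$ | $2$ |
| $z=-e^{j\gamma}$, $a<\rho$ | $-z$ | $1-2a/\rho$ | $-2i_d/\rho$ | $2E/\rho$ |

Differentiating (5) gives $(\dot{\tilde a}+j\tilde a\tilde\omega)\tilde z=(\dot a+ja\omega)z$. Hence, at any instant where $\tilde z=z$,

$$\dot b=0,\qquad \frac{d}{dt}(\tilde z-z)=-j\,\frac{\rho\, b\,\omega}{\tilde a}\,z. \tag{8}$$

### B. Condition on the observability vector

Define

$$g=\Psi_{\mathcal Od}+\tau\omega\Psi_{\mathcal Oq}=a+\tau\omega L_\Delta i_q .$$

At a node with $z=e^{j\gamma}$, Table I and (8) give $b=1$, $k=\dot b=0$ and $\dot k=-\omega i_q/(a+\rho)$. Equation (6) then reduces to

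$$\tilde u-u=\rho\,\frac{g+\rho}{a+\rho}. \tag{9}$$

If the rotor sweeps $2\pi$, such a node exists whatever the direction $\gamma$. The right side of (9) is positive if $g\ge0$. It is at least $\kappa\rho$ if $g\ge\kappa a$ with $0<\kappa\le1$. This proves the first result.

**Theorem 1.** *A trajectory whose rotor sweeps $2\pi$ with*

$$\Psi_{\mathcal Od}+\tau\omega\Psi_{\mathcal Oq}\ge0 \tag{10}$$

*is globally observable. If moreover $g\ge\kappa a$ for a constant $\kappa\in(0,1]$, then every trajectory with the same $v$ and $i$ satisfies*

$$|\tilde a\tilde z-az|\le\frac1\kappa\,\sup_{\mathcal T}(\tilde u-u). \tag{11}$$

One may take $\kappa=1$ whenever $L_\Delta\omega i_q\ge0$. This covers generator operation if $L_\Delta<0$, motor operation if $L_\Delta>0$, and all operation if $L_\Delta=0$. No minimum speed is needed.

The bound (11) also handles an inaccurate field voltage. Suppose that only $u+\varepsilon$ is known, with $\varepsilon$ bounded. Each initial flux gives a candidate $\tilde a\tilde z$ by integration of (3), and candidates that vanish somewhere are discarded. Compute $\tilde u$ from (4) and give the candidate the score $\sup(\tilde u-u-\varepsilon)$.

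The true trajectory scores $-\inf\varepsilon$, and by (11) any candidate scores at least $\kappa\rho-\sup\varepsilon$. A candidate whose score is within $\eta$ of the infimum therefore has flux error

$$\rho\le\frac{\sup\varepsilon-\inf\varepsilon+\eta}{\kappa}.$$

In particular, a constant error in $v_f$ has no effect on this reconstruction.

### C. Exact condition on the rotor motion

Assume $L_\Delta\ne0$ and set $r=L_\delta/L_\Delta$. Since $2r-1=(L_\delta+\mu)/(L_\delta-\mu)$,

$$r<\tfrac12\iff |L_\delta|<\mu .$$

Substituting $L_\Delta k=b-1+y$ in (6), the twin condition becomes

$$\tau\dot y+ry=r+(1-r)b. \tag{12}$$

The function $2-y$ satisfies the same equation with $-b$ in place of $b$.

For an interval $I=[t_0,t_1]$, define

$$F_I[f]=\frac1\tau\int_{t_0}^{t_1}e^{-r(t_1-t)/\tau}\big(r+(1-r)f(t)\big)\,dt .$$

Two values of this functional will be used:

$$W(I)=F_I\big[\cos(\theta-\theta(t_0))\big],\qquad F_I[1]=h(|I|),\quad h(T)=\frac{1-e^{-rT/\tau}}{r}. \tag{13}$$

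For $r=0$, read $h(T)=T/\tau$. The function $h$ is positive and increasing for $T>0$. For a given machine, $W$ depends only on the motion.

Variation of constants in (12) gives

$$y(t_0)=0\ \Rightarrow\ y(t_1)=F_I[b],\qquad y(t_0)=2\ \Rightarrow\ 2-y(t_1)=F_I[-b]. \tag{14}$$

*1) Necessary conditions.* Suppose that a twin exists and that $z=e^{j\gamma}$ at both ends of $I$. By Table I and (14),

$$F_I[b]=0. \tag{15}$$

This is impossible if $r\ge\frac12$. Indeed, $|b|\le1$ then gives $r+(1-r)b\ge0$, and this function equals $1$ at $t_0$.

Let $r<\frac12$ and $\omega\neq0$. Then $F_I$ is increasing in its argument. If $I$ is a turn starting at $\gamma$, (7) and (15) give $W(I)<0$.

For a synchronous twin, $y$ alternates between $0$ and $2$ at the nodes. On a half-turn starting at $\gamma$, (14) gives $F_I[b]=2$, so $W(I)<2<h(|I|)$ by (7). On a half-turn starting at $\gamma+\pi$, it gives $F_I[-b]=2$, so $W(I)>2$.

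*2) Choice of the active flux.* For the converse, fix a smooth motion with $\omega\neq0$ and rotate the frame so that $\gamma=0$. Take $c=1$, so that $b=|az+1|-a$. Every compact subinterval of $\mathcal T$ contains finitely many nodes. Assign to each node a positive constant different from $1$.

On an interval $I$ bounded by nodes, consider the smooth positive functions $a$ that equal the assigned constant near each node. They form a convex set, and $az+1$ never vanishes.

Now $|b|\le1$, with $b\to1$ as $a\to0$ and $b\to\cos\theta$ as $a\to\infty$. By dominated convergence, $F_I[\pm b]$ can be brought arbitrarily close to $F_I[\pm1]$ and to $F_I[\pm\cos\theta]$. Continuity along segments of the convex set then gives:

> **(R)** For either sign, $F_I[\pm b]$ can be given any value strictly between $F_I[\pm\cos\theta]$ and $F_I[\pm1]$.

Choices made on adjacent intervals join smoothly. Any remaining end portions of $\mathcal T$ are filled with a constant. Two cases are needed.

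- Suppose $W<0$ on every turn starting at $0$. Assign the constant $\frac12$ to all nodes. If $r\ge\frac12$, then $W>0$ on every interval, so there is no such turn and we take $a\equiv\frac12$. If $r<\frac12$, use (R) to obtain $F_I[b]=0$ on each such turn. By (14), equation (12) has a solution $y$ that vanishes wherever $z=1$.
- Suppose $r<\frac12$ and the half-turn inequalities of step 1 hold. Assign the constant $2$ to all nodes. Use (R) to obtain $F_I[b]=2$ on half-turns starting at $0$, and $F_I[-b]=2$ on those starting at $\pi$. The latter is possible because $F_I[-1]=(2r-1)h(|I|)<0$. Then (12) has a solution with $y=0$ wherever $z=1$ and $y=2$ wherever $z=-1$.

*3) Choice of the currents.* In both cases, define $\tilde a,\tilde z$ by (5) and put

$$k=\frac{b-1+y}{L_\Delta},\qquad d=\tilde z-z.$$

By Table I, $d$ vanishes only where $z=1$ in the first case, and only where $z=\pm1$ in the second. The chosen values of $y$ make $k$ vanish at these instants. The zeros of $d$ are simple by (8). Therefore

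$$i=k/\bar d$$

extends smoothly to $\mathcal T$, and $\langle i,d\rangle=k$.

Define the two field currents by (2) and the voltages by (3) and (4). The two stator voltages agree by (5), and the two field voltages agree by (12). A twin has thus been constructed. In the second case it is synchronous.

*4) Periodic motions.* Suppose that $\mathcal T=\mathbb R$ and $z$ is periodic. Then $r<\frac12$ in both cases. Choosing $a$ periodic makes $y$, and hence all electrical signals, periodic. We show that both field currents can also be made positive. This is automatic if $L_\delta=0$, so let $L_\delta\ne0$.

At a node where $\tilde z=-z$, equations (2), (6) and (12) give

$$M_f(\tilde i_f+i_f)=1,\qquad M_f(\tilde i_f-i_f)=\tau\dot y=r(1-y)+(1-r)(1-2a).$$

Evaluating (12) at the extrema of $y$ shows that $|r(1-y)|\le1-r$ everywhere. For the given value of $y$ at this node, some constant $a\in(0,1)$ therefore gives $|\tau\dot y|<1$.

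Repeat steps 2 and 3 with these new constants. By (7) and (R), the previous value of $F_I[b]$ can be kept on each half-turn between nodes, so $y$ keeps its values at the nodes. Both field currents are now positive wherever $\tilde z=-z$.

Finally, add $\lambda(z+\tilde z)$ to $i$, with $\lambda$ a real constant. This leaves $k$ unchanged and adds $-L_\delta\lambda(1+\langle z,\tilde z\rangle)$ to both $M_fi_f$ and $M_f\tilde i_f$. By compactness of a period, both are positive everywhere once $-L_\delta\lambda$ is large.

Steps 1 to 4 establish the following criterion.

**Theorem 2.** *Let $L_\Delta\neq0$, and let $\theta$ be a smooth motion on $\mathcal T$ whose speed never vanishes.*

*(a) Some trajectory with this motion has a twin if and only if there is an angle $\gamma$ such that $W(I)<0$ for every turn $I\subset\mathcal T$ starting at $\gamma$ modulo $2\pi$.*

*(b) Let $|L_\delta|<\mu$. Some trajectory with this motion has a synchronous twin if and only if there is an angle $\gamma$ such that*

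- *$W(I)<2<h(|I|)$ for every half-turn $I\subset\mathcal T$ starting at $\gamma$ modulo $2\pi$, and*
- *$W(I)>2$ for every half-turn $I\subset\mathcal T$ starting at $\gamma+\pi$ modulo $2\pi$.*

*If $\mathcal T=\mathbb R$ and $e^{j\theta}$ is periodic, the pairs in (a) and (b) can be chosen smooth and periodic, with both field currents positive.*

### D. Saliency condition

Let $|L_\delta|\ge\mu$, and let the rotor sweep $4\pi$, possibly with stops and reversals. If $L_\Delta=0$, Theorem 1 applies. Otherwise $r\ge\frac12$. The direction $\gamma$ is then visited twice, which was shown after (15) to exclude a twin.

If $L_\Delta\neq0$, a smaller angle is not enough. For a smooth motion with $\omega\ne0$ and range shorter than $4\pi$, take $\gamma$ at the middle of the range. No turn starts there, so Theorem 2(a) provides a twin.

Now let $|L_\delta|<\mu$. The equation $h(T)=2$ has the unique solution

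$$T^*=\tau\,\frac{\mu-L_\delta}{L_\delta}\,\ln\frac{\mu+L_\delta}{\mu-L_\delta},\qquad T^*=2\tau\ \text{ if }L_\delta=0. \tag{16}$$

Given $T>T^*$, choose $T_0\in(T^*,T)$. Consider the convex set of smooth motions with $\omega>0$, $\theta(0)=0$ and $\theta(t+T_0)=\theta(t)+\pi$.

If the rotor spends most of $[0,T_0]$ near $0$, then $W([0,T_0])$ is close to $h(T_0)>2$. If it spends most of that time near $\pi$, the value is close to $(2r-1)h(T_0)<0$. Hence some motion $\theta_0$ in the set has $W=2$ on every interval $[nT_0,(n+1)T_0]$.

Put $\theta=\theta_0+\epsilon\sin\theta_0$ with $0<\epsilon<1$. This keeps the nodes for $\gamma=0$. It strictly lowers $W$ on half-turns starting at $0$ and strictly raises it on those starting at $\pi$. Theorem 2(b) therefore applies. Every half-turn of $\theta$, whatever its starting angle, lasts at most $T_0+2\epsilon/\min\dot\theta_0$, which is less than $T$ for small $\epsilon$.

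**Corollary 1.** *Every trajectory that sweeps $4\pi$ is globally observable if and only if*

$$|L_d-L_q|\ge M_f^2/L_f. \tag{17}$$

*The angle $4\pi$ cannot be reduced unless $L_\Delta=0$. If (17) fails, no number of turns suffices. For each $T>T^*$ there is then a periodic trajectory with a synchronous twin, such that $\omega>0$, every half-turn lasts at most $T$, and both field currents are positive.*

### E. Speed conditions

*1) Constant speed.* If $\omega\neq0$ is constant and $L_\Delta\ne0$, integration of (13) over a turn gives

$$W=h\!\left(\frac{2\pi}{|\omega|}\right)\frac{r\,(r+\tau^2\omega^2)}{r^2+\tau^2\omega^2}.$$

This is negative exactly when $r<0$ and $\tau^2\omega^2>-r$. Moreover, $W$ has the same value on all half-turns, so the two inequalities of Theorem 2(b) cannot both hold. A sweep of $4\pi$ contains a turn starting at any given direction. Together with Theorem 1 for $L_\Delta=0$, this gives the next result.

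**Corollary 2.** *Let the rotor sweep $4\pi$ at constant speed $\omega$. Some trajectory with this motion has a twin if and only if*

$$0<L_d-L_q<\frac{M_f^2}{L_f}\qquad\text{and}\qquad|\omega|>\omega_c:=\frac1\tau\sqrt{-\frac{L_\delta}{L_\Delta}}. \tag{18}$$

*Such a twin is never synchronous.*

*2) Fast rotation with bounded fluxes.* Let $|L_\delta|<\mu$. Suppose that the rotor sweeps $4\pi$ with $\omega\ne0$, and that every half-turn lasts at most $T\le T^*$. Suppose also that a twin exists. Take a turn $I$ starting at $\gamma$, and let $t_m$ be its middle node.

By (7) and (14), $y(t_m)<h(T)\le2$. Table I then forces $\tilde z=-z$ and $y=2E/\rho$ at $t_m$.

By (15), $r+(1-r)b$ is negative somewhere in $I$. Since $\tilde a\ge\rho-a$, we have $b\ge1-2a/\rho$, and hence $\rho<2(1-r)\max_I a$. If $E\ge E_{\min}>0$ and $a\le a_{\max}$, it follows that

$$h(T)>y(t_m)>\frac{E_{\min}}{(1-r)a_{\max}}.$$

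**Corollary 3.** *Let $|L_\delta|<\mu$, and let the rotor sweep $4\pi$ with nonvanishing speed, every half-turn lasting at most $T\le T^*$. Then there is no synchronous twin. If in addition*

$$E\ge E_{\min}>0,\qquad a\le a_{\max},\qquad (1-r)\,h(T)\le\frac{E_{\min}}{a_{\max}},$$

*the trajectory is globally observable.*

Corollary 1 shows that $T^*$ is the best constant in the first assertion. Since $h(T)\to0$ as $T\to0$, sufficiently fast rotation gives global observability within any such fixed flux bounds, in motor and generator operation alike.

### F. Steady state and standstill

*1) Steady state.* Let $i_d,i_q,i_f,\omega$ be constant with $\omega i_f\ne0$, so that $u=M_fi_f\neq0$. For a twin,

$$Q=\tilde a^2=a^2+\rho^2+2a\rho\cos(\theta-\gamma),\qquad P=\tilde a\,\tilde i_d=\langle i,az+c\rangle$$

are trigonometric polynomials in $\theta$, and $Q$ has degree exactly one. Multiplying the twin's equation (4) by $Q^{3/2}$ gives $N=uQ^{3/2}$, where

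$$N=\tau\omega\Big[(Q-L_\Delta P)'Q-\tfrac12(Q-L_\Delta P)Q'\Big]+(Q-L_\delta P)Q$$

and primes denote derivatives in $\theta$. Thus $N^2=u^2Q^3$ on an interval, and hence identically. This is impossible, because a square has even degree and $Q^3$ has degree three.

*2) Standstill with field injection.* Let $\theta=0$, let $i$ be constant, and suppose that $i_f$, and hence $a$, is not monotone. For a twin, $y$ and $n=b-L_\delta k$ are smooth functions of $a$ alone. Equation (6) reads

$$n(a)=\tau y'(a)\,\dot a .$$

Some open interval of values of $a$ is crossed both upwards and downwards. Each value in it is taken once with $\dot a\ge0$ and once with $\dot a\le0$, which forces $n=0$ there.

It follows that $y$ is constant on that interval. Since $1-y-n=\mu k$, so are $k$ and $b$. But $\rho\,db/da=\operatorname{Re}\tilde z-1$, so $\tilde z=1$. Then $k=0$ and $c=\rho b=\rho n=0$, a contradiction.

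**Proposition 1.** *The following trajectories are globally observable:*

*(a) every steady state with $\omega i_f\ne0$, on any interval of positive length;*

*(b) every standstill with constant stator current and non-monotone field current.*

Thus the field injection proposed in [5] gives global observability at standstill with constant stator current, even when the injected current is not measured.

## V. Illustrative Examples

### A. A twin under sinusoidal supply

Let $L_\Delta<0<L_\delta$ and $0<f<A$, and put $B=\sqrt{A^2-f^2}$. Define

$$X=A\cos\omega_ct+jB\sin\omega_ct,\qquad i=\frac{\tau}{L_\delta}\dot X,\qquad a_\pm z_\pm=X\pm f .$$

The point $X$ describes an ellipse, and the two rotor axes point towards it from the two foci. Direct calculation gives

$$a_\pm=A\pm f\cos\omega_ct,\qquad \omega_\pm=\frac{\omega_cB}{a_\pm}.$$

Both trajectories have the same stator voltage by (3). For either one, $\dot X=(\dot a+ja\omega)z$, so $L_\delta i_d=\tau\dot a$ and $L_\delta i_q=\tau a\omega$. Equation (4) becomes

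$$u=a+\frac{\ddot a}{\omega_c^2}=A.$$

The two trajectories are therefore twins, under a constant field voltage and an unbalanced sinusoidal stator voltage. Their speeds are not constant, in agreement with Corollary 2. Their field currents satisfy

$$M_fi_f=A\pm f(\cos\omega_ct+\tau\omega_c\sin\omega_ct)$$

and are positive for small $f/A$.

Along either trajectory,

$$\frac ga=1-\frac{B^2}{a^2}\ge-\frac{2f}{A-f}.$$

Hence, for these machines, condition (10) cannot be weakened to $g\ge-\epsilon a$ for any $\epsilon>0$.

### B. Relation to the local analysis

At a steady state, write $c\bar z=c_d+jc_q$. To first order in $c$, one has $\tilde a-a=c_d$ and $\tilde i_d-i_d=i_qc_q/a$. Since $\dot c_d=\omega c_q$ and $\dot c_q=-\omega c_d$, equation (6) gives

$$a(\tilde u-u)=g\,c_d+(\tau\omega a-L_\delta i_q)\,c_q+O(\rho^2).$$

The linear term vanishes for all $c$ exactly when

$$\tau\omega a=L_\delta i_q,\qquad a^2+L_\Delta L_\delta i_q^2=0.$$

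These conditions imply $|\omega|=\omega_c$. The twins of Section V-A merge into such a steady state as $f\to0$.

Up to a positive factor, $a^2+L_\Delta L_\delta i_q^2$ is the coefficient $\mathcal D$ of the speed in the determinant of [5]. It is approximated there by $a^2+L_\Delta^2i_q^2$, which does not vanish. For $a>0$, the exact coefficient can vanish precisely for the machines that admit lasting twins at constant speed.

### C. Numerical values

The machine simulated in [5] has $L_\delta=0.1$ mH, $L_f=0.85$ H and $R_f=6.5\ \Omega$, so $\tau\approx0.131$ s. Its mutual inductance is not listed. Condition (17) holds exactly when $M_f\le\sqrt{L_\delta L_f}\approx9.2$ mH.

As a case where (17) fails, take $\mu=0.2$ mH, that is, $M_f\approx13$ mH. Then $r=-1$, $\omega_c\approx7.6$ rad/s and $T^*=\tau\ln3\approx0.144$ s. By Corollary 3, two turns at speeds above 22 rad/s exclude synchronous twins. If $E_{\min}\ge a_{\max}/2$, two turns above 108 rad/s exclude all twins.

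## VI. Conclusions

For the linear WRSM model with known parameters and voltages and positive active flux, the observability vector gives a global condition that needs no field current measurement. One turn with $\Psi_{\mathcal Od}+\tau\omega\Psi_{\mathcal Oq}\ge0$ determines the position, speed and field current.

Without a condition on the currents, and with an arbitrary unknown load, the answer depends on the saliency. Two turns always suffice when $|L_d-L_q|\ge M_f^2/L_f$. Every other machine admits ambiguities that persist forever, and Theorem 2 identifies the smooth motions with nonvanishing speed that allow them.

Recursive observer design, magnetic saturation, and the effect of a known mechanical model on these ambiguities are not treated here.
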